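\documentclass[runningheads]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{latexsym}
\usepackage{amsmath,amssymb,amsfonts}

\newcommand{\defeq}{\stackrel{\text{def}}{=}}
\newcommand{\OPTs}{\ensuremath{|{\sf OPT}(\sigma)|}}
\newcommand{\F}{\ensuremath{{\cal F}}}
\newcommand{\EI}{\ensuremath{{\sf EI}_h}}
\newcommand{\ld}{{\rm ld}}
\newcommand{\df}{{\rm def}}
\newcommand{\cost}{{\rm cost}}
\newcommand{\CASE}[1]{\smallskip\noindent\textbf{#1.} }

\begin{document}
\title{Near-Optimal Online Bin Covering\\ with Few Exact Items}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Near-Optimal Online Bin Covering with Few Exact Items}
\institute{}
\maketitle

\begin{abstract}
In online bin covering, items arrive one at a time and are to be distributed so that as many bins as possible reach a load of~1. A strategy of Brodnik~{\em et~al}.~\cite{exact} is told the exact size of one item, together with $O(\log n)$ bits, and is $2/3$-competitive on sequences of $n$ items. We ask what $k$ exact items, chosen by the oracle, are worth. For arbitrary real sizes, they give a competitive ratio of $1-O(1/k)$ with only $O(k\log^2k)$ further bits, while for fixed $k$ even $o(n)$ further bits cannot give more than $1-\Omega(1/k)$. For $\zeta$-bit item sizes, small $\epsilon$, and $\zeta\geq\log^2(1/\epsilon)$, we obtain that $\Theta(\zeta/\epsilon)$ bits of advice are necessary and sufficient for an asymptotic competitive ratio of $1-\epsilon$. The upper bounds do not depend on~$n$.
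\end{abstract}

\section{Introduction}\label{sec:intro}

An instance of bin covering consists of items with sizes in $]0,1[$. They are to be divided among bins, and every bin whose load reaches~$1$ earns a unit of profit. An online strategy must fix the bin of each item before it sees the next one. {\em Dual Next Fit\/} is $1/2$-competitive~\cite{assmann}, and this is optimal when nothing is known about the input~\cite{csiriktotik}.

Boyar~{\em et~al}.~\cite{boyar2021} add an oracle that sees all $n$ items and writes advice on a tape. They prove that $o(\log\log n)$ bits do not improve on $1/2$, that $O(\log\log n)$ bits give the ratio $8/15$, and that any ratio above $15/16$ takes $\Omega(n)$ bits. Brodnik, Nilsson, and Vujovi\'c~\cite{little} raise $8/15$ to $135/242$.

The last paper contrasts these strategies, which get approximate values as advice, with an earlier one~\cite{exact} that gets an integer $m$ and the {\em exact\/} size $x_m$ of the $m^{\rm th}$ largest item. That strategy is $2/3$-competitive, and it reads $O(\zeta+\log n)$ bits if item sizes have $\zeta$ bits. So one exact item appears to be worth a good deal, but its price in bits grows with the precision of the input. This suggests two questions. How does the best competitive ratio depend on the {\em number\/} of items that the oracle may reveal exactly? And can the bits spent on these items be saved by giving some other kind of advice?

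\paragraph*{Our Results.}
We answer both questions, up to constant factors, for ratios close to~$1$. All competitive ratios are asymptotic.
\begin{enumerate}
\item With $k$ exact items and $O(k\log^2k)$ bits, a deterministic strategy achieves the ratio $1-O(1/k)$ for arbitrary real sizes (Theorem~\ref{thm:main}). For every fixed $k\geq1$, the ratio is at most $1-\Omega(1/k)$, even with $o(n)$ bits and randomization (Theorem~\ref{thm:items}).
\item On $\zeta$-bit inputs, $O\big((\zeta+\log^2(1/\epsilon))/\epsilon\big)$ bits of ordinary advice give the ratio $1-\epsilon$ (Corollary~\ref{cor:bits}). If $\epsilon\leq1/768$ and $\zeta\geq2\log(1/\epsilon)$, then $\Omega(\zeta/\epsilon)$ bits are necessary on long inputs, whatever they encode (Theorem~\ref{thm:bits}). The two bounds match when $\zeta\geq\log^2(1/\epsilon)$.
\end{enumerate}
In particular, the ratio $2/3$ with $O(\zeta+\log n)$ bits improves to any constant below~$1$ with $O(\zeta)$ bits.

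\section{Preliminaries}\label{sec:prel}

The input is a sequence $\sigma=(v_1,\ldots,v_n)$ of reals in $]0,1[$. We write $\ld(P)$ for the sum of a multiset $P$, so a bin $B$ is {\em covered\/} when $\ld(B)\geq1$. Let $|{\sf A}(\sigma)|$ be the number of bins that a strategy ${\sf A}$ covers, and \OPTs\ the largest number that can be covered. The strategy is {\em$R$-competitive\/} if
\begin{equation}\label{eq:cr}
|{\sf A}(\sigma)|\geq R\cdot\OPTs-C
\end{equation}
for all inputs under consideration, with $C$ independent of $\sigma$. For a randomized strategy, the left-hand side is replaced by its expectation. Logarithms are binary.

We use the {\em advice-on-tape\/} model~\cite{tape}. An oracle that knows $\sigma$ and the strategy prepares an infinite string of bits, and the strategy is charged for the prefix that it reads. A {\em$\zeta$-bit input\/} is one in which every size is a fraction with denominator at most $2^\zeta$. Such a size has a self-delimiting code of $O(\zeta)$ bits.

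\paragraph*{Exact Items as Advice.}
A strategy {\em uses $k$ exact items and $b$ bits\/} if it reads at most $b$ bits of the tape and, before the first request, the oracle also hands it a list of at most $k$ real numbers, each of which is the size of an item of $\sigma$. The last condition is essential, since one unrestricted real number could encode an entire solution. The format, a few elements of the input together with a few bits, is borrowed from sample compression in learning theory~\cite{lw}.

\section{Previous Strategies and the Cost of Exact Thresholds}\label{sec:previous}

The strategy in~\cite{exact} uses $x_m$ as a threshold. It reserves $m$ bins for items of size at least $x_m$ and adds small items to them, counting each reserved item as if its size were $x_m$. The strategies in~\cite{boyar2021,little} also reserve bins, but they have to identify the largest items without an exact threshold.

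To approach the ratio~$1$, it is natural to use many thresholds, as the offline approximation schemes for bin covering do~\cite{cjk,jso}. The closest result of this kind is by Borodin~{\em et~al}.~\cite{borodin} and concerns a different problem, packing as many items as possible into a given number of bins. They obtain a $(1+\epsilon)$-approximation with $O\big((\zeta+\log n)/\epsilon^2\big)$ bits of advice, and show that linear advice is needed for small $\epsilon$ when $\zeta$ is unrestricted. For bin covering with sizes from a known finite set, Berg and Kamali~\cite{berg} reach $1-\epsilon$ given the frequency of every size. The number of possible $\zeta$-bit sizes is, however, exponential in~$\zeta$.

For a loss of order $1/h$, linear grouping~\cite{fl} leaves on the order of $h^2$ thresholds and geometric grouping~\cite{kk} leaves on the order of $h\log h$. Both numbers are too large for us to transmit the thresholds exactly. Approximate thresholds, on the other hand, may leave a bin uncovered because of an arbitrarily small error.

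We therefore change the optimal covering first. We give almost every bin a surplus that is comparable, up to a factor polynomial in $h$, with the distance from its items to one of $O(h)$ exact sizes (Lemma~\ref{lem:centers}). We then show that $O(h)$ different magnitudes of surplus are enough (Lemma~\ref{lem:scales}). After this, every threshold can be described relative to the exact items with $O(\log h)$ bits. These two lemmas are the new part of the upper bound.

The other ingredients are known. We use both kinds of grouping, and we separate large from small items by rank, in the manner of~\cite{cjk}. To avoid transmitting the size of the instance, we repeat one template covering on demand, as in~\cite{aks,berg}.

\section{Construction and Analysis of the Strategy}\label{sec:strategy}

Fix an integer $h\geq17$. We call the strategy \EI, for exact items. Let
\[
q\defeq h^2,\qquad K\defeq1+\lfloor h\log(h+1)\rfloor,\qquad f\defeq\big\lfloor\OPTs/h\big\rfloor .
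\]
If $f<K$, then $\OPTs<hK$. The oracle signals this with one bit, and the loss is absorbed by the constant $C=hK$. From now on, $f\geq K$.

Let $s$ be the size of the $(qf)^{\rm th}$ largest item, or $s=0$ if $n<qf$. An item is {\em large\/} if its size exceeds $s$, so fewer than $qf$ items are large. The {\em truncated size\/} of an item $v$ is $\min\{v,s\}$. The sum $\Phi$ of all truncated sizes satisfies
\begin{equation}\label{eq:phi}
\Phi\geq qfs .
\end{equation}

A {\em pattern\/} $P$ is a finite multiset of reals, called its {\em entries}. It stands for the large items in one bin. Its {\em deficit\/} and {\em cost\/} are
\[
\df(P)\defeq\max\{0,1-\ld(P)\},\qquad \cost(P)\defeq s|P|+\df(P).
\]
A {\em family\/} \F\ is a finite multiset of patterns, and its cost is the sum of their costs. Let $N_{\F}(t)$ be the number of entries in \F\ that are at least $t$, and $N_\sigma(t)$ the number of items in $\sigma$ that are at least $t$. Inequalities between these functions are meant for all real $t$.

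We use two operations on families.
\begin{description}
\item[Raising.] Some entries are increased. An entry raised from $x$ to $y$ {\em crosses\/} the points of $]x,y]$. If every point is crossed by at most $r$ entries, then $N_{\F}$ grows by at most $r$.
\item[Trimming by $r$.] The patterns that hold the $r$ largest entries (all entries, if there are fewer) are removed. At most $r$ patterns are lost, and $N_{\F}(t)$ drops to at most $\max\{0,N_{\F}(t)-r\}$.
\end{description}

\subsection{Choosing the Exact Items}\label{sec:exact}

In this section, every pattern $P$ carries an {\em allowance\/} $d(P)\geq0$, the amount of small items set aside for it. Raising does not change the allowance. The {\em surplus\/} of $P$ is
\[
e(P)\defeq\ld(P)+d(P)-1 .
\]
Let $\theta\defeq\Phi/(qf)$. We begin with a standard simplification of the optimal covering.

\begin{lemma}\label{lem:start}
There is a family $\F_1$ of at least $(h-2)f$ and at most $hf$ patterns, with allowances, such that $N_{\F_1}\leq N_\sigma+f$ and
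\begin{enumerate}
\item every pattern $P$ has at most $q$ entries, $d(P)\in\{0,\theta,\ldots,q\theta\}$, and $e(P)\geq0$,
\item the entries of $\F_1$ take at most $q$ distinct values, all of them item sizes,
\item $\sum_{P}\big(s|P|+d(P)\big)\leq(1+1/h)\Phi$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take $hf$ covered bins of an optimal solution, and let the large items of each form a pattern. The other items in the bin make up for the deficit, so the cost of a pattern is at most the total truncated size in its bin. Hence the total cost is at most $\Phi=fq\theta$.

At most $f$ patterns have more than $q$ entries, and at most $f$ have a deficit above $q\theta$. Remove both kinds. For the others, let $d(P)$ be the deficit rounded up to a multiple of $\theta$. (If $\theta=0$, all deficits are zero.) The rounding adds at most $hf\theta=\Phi/h$ in total.

Finally, sort the entries in decreasing order, cut the list into at most $q$ groups of at most $f$ entries, and raise each entry to the maximum of its group. Any point is crossed by entries of at most one group.
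\hfill$\Box$
\end{proof}

The next lemma creates surplus by raising entries across wide gaps between sizes. A gap that splits the remaining sizes in two provides surplus for $f$ patterns, so only $h$ such splits can occur.

\begin{lemma}\label{lem:centers}
There are a set $T$ of at most $h+2$ item sizes, including the largest one, and a family $\F_2$, obtained from $\F_1$ by raising, with the following properties. All entries of $\F_2$ are item sizes, and $N_{\F_2}\leq N_\sigma+2f$. For every $P\in\F_2$ there is a difference $\lambda(P)\geq0$ of two item sizes such that $e(P)\geq\lambda(P)$ and every entry of $P$ is within distance $q\lambda(P)$ of~$T$.
\end{lemma}
\begin{proof}
We proceed in rounds. At the start all patterns are {\em live}. A {\em live value\/} is the value of an entry in a live pattern. We maintain a set of points on the real line, called {\em walls}, initially empty. The walls cut the line into intervals. The set of live values in one such interval, if it is not empty, is a {\em block}. While some block contains two values, we perform the following round.
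\begin{enumerate}
\item Among all pairs $u<u'$ of consecutive values in a common block, choose one that maximizes $\lambda=u'-u$. Let $Y$ be its block.
\item In every live pattern that has entries in $Y\cap\,]-\infty,u]$, mark one largest such entry.
\item Select the $f$ largest marked entries, or all of them if there are fewer. Raise the selected entries to $u'$. Their patterns cease to be live and get $\lambda(P)=\lambda$.
\item Put a wall in $]u,u'[$ and erase the marks.
\end{enumerate}
Every round selects an entry, so the process ends. Patterns that are still live at the end get $\lambda(P)=0$. Since a selected entry grows by at least $\lambda$, we have $e(P)\geq\lambda(P)$ for all $P$.

To bound the crossings, let $x$ be the smallest entry selected in a round. This round crosses only points of $]x,u']$, each at most $f$ times. After the round, no live value lies in $]x,u'[$. Indeed, such a value would belong to $Y$ and be at most $u$, so the marked entry of its pattern would exceed $x$ and would have been selected. The corresponding interval of any later round has live endpoints with no wall between them. These endpoints lie outside $]x,u'[$ and on the same side of the new wall, so both are at most $x$ or both are at least $u'$. The intervals $]x,u']$ of different rounds are therefore disjoint, and $N_{\F_2}\leq N_{\F_1}+f$.

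To define $T$, arrange the blocks at all times in a tree: the parent of a block after a round is the block that contained it before the round. In each round, only $Y$ can have more than one child, and it has at most two. If it has two, then some marked entry was not selected, so $f$ patterns ceased to be live. This happens at most $h$ times, and thus the tree has at most $h+1$ leaves. Let $T$ consist of one value from each leaf and the largest item size. Then every block contains a point of $T$.

If $P$ ceased to be live in some round, then each of its entries, including the raised one, lies in a block that existed at the start of that round. Such a block has at most $q$ values, with consecutive values at most $\lambda(P)$ apart. So the entry is within $q\lambda(P)$ of $T$. If $P$ stayed live, each of its entries ends in a block with a single value, and hence belongs to~$T$.
\hfill$\Box$
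\end{proof}

We call the points of $T$ {\em centers}. An entry of $P$ could now be described by a center and an approximate multiple of $\lambda(P)$. But the numbers $\lambda(P)$ may have many different magnitudes, and an unbounded magnitude cannot be conveyed in a bounded number of bits. The next lemma reduces their number to $O(h)$. Let
\[
H\defeq2(h+4)q+1,\qquad E\defeq4q^2H .
\]

\begin{lemma}\label{lem:scales}
There are a set $X\supseteq T$ of at most $6h+16$ item sizes and a family $\F_3$, obtained from $\F_2$ by raising, such that $N_{\F_3}\leq N_\sigma+3f$ and the following holds. For every $P\in\F_3$ there is a difference $\mu(P)\geq0$ of two elements of $X$ such that $e(P)\geq\mu(P)/E$ and every entry of $P$ is within distance $E\mu(P)$ of~$T$.
\end{lemma}
\begin{proof}
If $\lambda(P)=0$, take $\mu(P)=0$. Consider the patterns of $\F_2$ with $\lambda(P)>0$. Write each entry as $p=c(p)+o(p)$, where $c(p)$ is a nearest center. The {\em offset\/} $o(p)$ has absolute value at most $q\lambda(P)$. With $z(P)\defeq\sum_{p\in P}c(p)+d(P)-1$, we have
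\begin{equation}\label{eq:split}
z(P)+\sum_{p\in P}o(p)=e(P)\geq\lambda(P).
\end{equation}
We divide these patterns into two cases.

\CASE{Case~1} $z(P)\geq\lambda(P)/2$. These patterns are left unchanged. Among those that have no value $\mu$ yet, pick one, $P_i$, with the largest $\lambda(P_i)$. Set $\mu(P)=\lambda(P_i)$ for all of them that satisfy $2Hz(P)\geq\lambda(P_i)$, which includes $P_i$. Repeat this for $i=1,2,\ldots$ until none is left.

Every pattern in this case has $\lambda(P)\leq\mu(P)$, so its offsets are at most $q\mu(P)$ in absolute value. By~(\ref{eq:split}), $z(P)\leq e(P)+q^2\lambda(P)\leq2q^2e(P)$, and so
\[
\mu(P)\leq2Hz(P)\leq E\cdot e(P).
\]

We claim that fewer than $r=2(h+4)$ patterns are picked. We use the pigeonhole argument familiar from Siegel's lemma. Suppose that $P_1,\ldots,P_r$ exist. By construction,
\[
0<z(P_{i+1})<\frac{\lambda(P_i)}{2H}\leq\frac{z(P_i)}{H},
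\]
which gives $z(P_i)>(H-1)\sum_{j=i+1}^r z(P_j)$. Therefore the $H^r$ sums $\sum_{i=1}^ry_iz(P_i)$ with $y_i\in\{0,\ldots,H-1\}$ are all different. On the other hand, each $z(P_i)$ is a linear combination, with coefficients in $\{0,\ldots,q\}$, of the same at most $h+4$ reals, namely the centers, $\theta$, and $-1$. Each sum is thus such a combination with coefficients in $\{0,\ldots,rqH-1\}$. It follows that $H^r\leq(rqH)^{r/2}$, that is, $H\leq rq$. This contradicts the choice of $H$.

So at most $2h+7$ values of $\mu$ are used. Each is a difference of two item sizes, and we put these at most $4h+14$ sizes in $X$.

\CASE{Case~2} $z(P)<\lambda(P)/2$. By~(\ref{eq:split}), the offsets in $P$ sum to more than $\lambda(P)/2$. We can therefore choose an entry $c+\omega(P)$ of $P$, with nearest center $c$, such that
\begin{equation}\label{eq:omega}
\frac{\lambda(P)}{2q}\leq\omega(P)\leq q\lambda(P).
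\end{equation}
Sort the patterns of this case by decreasing $\omega$, and call those in positions $1,f+1,2f+1,\ldots$ {\em sampled}. There are at most $h$ of them, and we put their chosen entries in $X$. Let $\Lambda$ consist of the values $\omega(P)$ of the sampled patterns and the differences between consecutive centers. Every element of $\Lambda$ is a difference of two elements of $X$.

Let $\mu(P)$ be the smallest element of $\Lambda$ that is at least $\omega(P)$. It exists because the first pattern is sampled. Raise the chosen entry from $c+\omega(P)$ to $c+\mu(P)$. By~(\ref{eq:omega}), every entry of $P$ is then within $2q^2\mu(P)$ of $T$, and the new surplus is at least
\[
\lambda(P)+\mu(P)-\omega(P)\ \geq\ \frac{\omega(P)}{q}+\frac{\mu(P)-\omega(P)}{q}\ =\ \frac{\mu(P)}{q}.
\]
Both bounds are as required, since $E\geq2q^2$.

It remains to bound the crossings. The chosen entry is an item size above $c$, so there is a next center $c'>c$. Since $c$ is a nearest center, $\omega(P)\leq c'-c$. As $c'-c\in\Lambda$, we get $c+\mu(P)\leq c'$. Hence, if the entry crosses a point $t$, then $c$ is the largest center below $t$, which depends only on $t$. Moreover,
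\[
\omega(P)<t-c\qquad\text{and}\qquad\Lambda\cap[\omega(P),t-c[\ =\emptyset .
\]
For fixed $t$ and $c$, the patterns whose $\omega$ satisfies these two conditions are consecutive in the sorted order, and none of them is sampled. So there are fewer than $f$ of them, and $N_{\F_3}\leq N_{\F_2}+f$.

\smallskip
In total, $|X|\leq(h+2)+(4h+14)+h=6h+16$.
\hfill$\Box$
\end{proof}

\subsection{Choosing the Thresholds}\label{sec:thresholds}

A {\em grid point\/} is a number of the form
\[
x+\frac{j}{qE}(x'-x''),\qquad x,x',x''\in X,\quad j\in\mathbb{Z},\quad|j|\leq qE^2 .
\]
Since $E$ is polynomial in $h$, a strategy that knows $X$ can be told any grid point with $O(\log h)$ bits.

\begin{lemma}\label{lem:grid}
There are a set $\Gamma$ of at most $K$ grid points, all larger than $s$, and a family \F\ of at least $(h-6)f$ patterns with entries in $\Gamma$, such that
\[
N_{\F}\leq(1+1/h)N_\sigma\qquad\text{and}\qquad\cost(\F)\leq(1+1/h)\Phi .
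\]
\end{lemma}
\begin{proof}
Let $P\in\F_3$. If $\mu(P)=0$, its entries are centers and hence grid points. Otherwise, round each entry down to the form $c+j\mu(P)/(qE)$, where $c$ is a nearest center and $j$ is an integer. By Lemma~\ref{lem:scales}, the result is a grid point, and the at most $q$ entries together lose at most $\mu(P)/E\leq e(P)$. So $\df(P)\leq d(P)$ holds after the rounding, and by Lemma~\ref{lem:start} the total cost is at most $(1+1/h)\Phi$.

Next, delete all entries that are now at most $s$. A deletion lowers $s|P|$ by $s$ and increases the deficit by at most $s$, so the cost does not grow. Then trim by $3f$. The resulting family $\F_4$ has at least $(h-5)f$ patterns and satisfies $N_{\F_4}\leq N_\sigma$. Its entries exceed $s$, so there are fewer than $qf$ of them.

Sort these entries in decreasing order and cut the list into groups, where a group preceded by $r$ entries has $f+\lceil r/h\rceil$ entries. The last group may have fewer. The quantity $r+hf$ starts at $hf$, grows by a factor of at least $1+1/h$ from one group to the next, and stays below $(h+1)hf$. Since $(1+1/h)^h\geq2$, there are at most $K$ groups. Let $\Gamma$ be the set of group maxima, and raise every entry to the maximum of its group. This does not increase the cost.

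Given $t$, consider the last group whose maximum is at least $t$, if there is one. It is preceded by $r\leq N_\sigma(t)-1$ entries. The number of entries that are now at least $t$ is therefore at most
\[
r+f+\lceil r/h\rceil\leq(1+1/h)N_\sigma(t)+f .
\]
Trimming by $f$ gives the family \F.
\hfill$\Box$
\end{proof}

\subsection{Placing the Items}\label{sec:placing}

Let $\tau_1>\cdots>\tau_\kappa$ be the elements of $\Gamma$, where $0\leq\kappa\leq K$, and let $\tau_0=\infty$. An item has {\em class\/} $i$ if its size is in $[\tau_i,\tau_{i-1}[$. Let $n_i$ be the number of items of class $i$, and put
\[
g\defeq\lfloor f/K\rfloor,\qquad a_i\defeq\lfloor n_i/g\rfloor,\qquad L\defeq\big\lceil(h-11)f/g\big\rceil .
\]
Note that $gL\leq(h-10)f$. Since $g\geq f/(2K)$ and $n_i<qf$, we also have $a_i\leq2qK$ and $L\leq2hK$.

A {\em template\/} is a family $\cal T$ of $L$ patterns with entries in $\Gamma$ such that
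\[
N_{\cal T}(\tau_i)\leq a_1+\cdots+a_i\qquad\text{for }1\leq i\leq\kappa .
\]

\begin{lemma}\label{lem:template}
Some template has cost at most $(1-1/h)\Phi/g$.
\end{lemma}
\begin{proof}
Consider the linear program that maximizes $\sum_{P\in\F}x_P$ subject to $x\geq0$ and
\begin{align*}
\sum_{P\in\F}x_P\cdot\big|\{p\in P:p\geq\tau_i\}\big|&\leq N_\sigma(\tau_i)/g\qquad(1\leq i\leq\kappa),\\
\sum_{P\in\F}x_P\cdot\cost(P)&\leq(1-1/h)\Phi/g .
\end{align*}
It is bounded, because every pattern has an entry or has cost~$1$. By Lemma~\ref{lem:grid}, setting all $x_P=(1-2/h)/g$ gives a feasible solution of value at least $(h-8)f/g$.

Take a basic optimal solution, which has at most $K+1$ nonzero variables. Form the family with $\lfloor x_P\rfloor$ copies of each $P$, and trim it by $K$. Since $N_\sigma(\tau_i)/g-K\leq a_1+\cdots+a_i$, it satisfies the inequalities required of a template. The number of its patterns is at least
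\[
(h-8)f/g-2K-1\geq(h-11)f/g,
\]
because $K\leq f/g$. We keep $L$ of them.
\hfill$\Box$
\end{proof}

The oracle reveals the sizes in $X$, and also $s$ unless $s=0$. On the tape it indicates which of the revealed sizes is $s$, if any, and writes $\kappa$, the grid points $\tau_i$, the integers $a_i$, and $L$. It does not transmit $f$, $g$, or $\Phi$.

There are finitely many templates, and \EI\ computes one of minimum cost, $\cal T$. It gives label $1$ to the $a_1$ largest entries of $\cal T$, label $2$ to the next $a_2$, and so on until the entries run out. By the definition of a template, every entry gets a label, and an entry with label $i$ is smaller than $\tau_{i-1}$, hence at most $\tau_i$. So every item of class $i$ is at least as large as every entry with label $i$. Let $a_i'\leq a_i$ be the number of entries with label $i$.

The strategy arranges its bins in an infinite sequence of {\em batches}. Each batch has $L$ bins, one for each pattern of $\cal T$. If $a_i>0$, the items of class $i$ are divided, in order of arrival, into {\em runs\/} of $a_i$ items. An arriving item $v$ is handled as follows.
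\begin{description}
\item[if] $v$ is among the first $a_i'$ items in the $j^{\rm th}$ run of class $i$, assign it to an unused entry with label $i$ in batch $j$, and place it in the bin of that entry,
\item[else] call $v$ a {\em filler}, and place it in the first {\em short\/} bin. A bin is short if the truncated sizes of its fillers sum to less than the deficit of its pattern. If no bin is short, place $v$ in the first bin.
\end{description}

\begin{lemma}\label{lem:covered}
The strategy \EI\ covers all bins of the first $g$ batches.
\end{lemma}
\begin{proof}
Since $n_i\geq ga_i$, every entry in the first $g$ batches is assigned an item that is at least as large. It suffices to show that none of these bins is short at the end.

Each class has fewer than $g$ items outside its first $g$ runs. So at most $g\sum_{P\in\cal T}|P|+Kg$ items are not fillers, and $Kg\leq f$. The truncated sizes of the fillers therefore sum to at least
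\[
\Phi-sg\sum_{P\in\cal T}|P|-sf .
\]
Suppose that a bin in the first $g$ batches is short at the end. Then it was always short, so every filler went to a short bin in these batches. In truncated size, each of these $gL$ bins has received at most its deficit plus $s$, and one has received less than its deficit. The truncated sizes of the fillers thus sum to less than $g\sum_{P\in\cal T}\df(P)+gLs$. Combining the two bounds with Lemma~\ref{lem:template} and~(\ref{eq:phi}), we get
\[
\Phi\ <\ g\cdot\cost({\cal T})+s(f+gL)\ \leq\ (1-1/h)\Phi+shf\ \leq\ \Phi,
\]
a contradiction.
\hfill$\Box$
\end{proof}

\noindent
The upper bound follows.

\begin{theorem}\label{thm:main}
For every integer $h\geq17$, the deterministic strategy \EI\ uses $7h$ exact items and $O(h\log^2h)$ bits. On every sequence $\sigma$ of real sizes in $]0,1[$,
\[
|\EI(\sigma)|\geq\Big(1-\frac{11}{h}\Big)\OPTs-O(h^2\log h).
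\]
\end{theorem}
\begin{proof}
The oracle reveals at most $6h+17\leq7h$ sizes. The tape holds $O(K)$ numbers of $O(\log h)$ bits each. If $f<K$, then $\OPTs<hK=O(h^2\log h)$. Otherwise, Lemma~\ref{lem:covered} gives $gL\geq(h-11)f\geq(1-11/h)\OPTs-h$ covered bins.
\hfill$\Box$
\end{proof}

\begin{corollary}\label{cor:bits}
For every $0<\epsilon\leq1/2$, there is a deterministic $(1-\epsilon)$-competitive strategy for $\zeta$-bit inputs that reads $O\big((\zeta+\log^2(1/\epsilon))/\epsilon\big)$ bits of advice and uses no exact items.
\end{corollary}
\begin{proof}
Take $h=\lceil11/\epsilon\rceil$ and write the revealed sizes on the tape, with $O(\zeta)$ bits for each.
\hfill$\Box$
\end{proof}

\section{Matching Lower Bounds}\label{sec:lower}

We hide thresholds behind a binary search, so that placing an item amounts to guessing a bit. This is the binary separation technique of Boyar~{\em et~al}.~\cite{packing}, which rests on string guessing~\cite{guessing} and is also used in~\cite{borodin,boyar2021}. One such threshold accounts for only about $\zeta$ bits. We use $M$ thresholds side by side, and show that a strategy whose relative loss is a small multiple of $1/M$ must guess most of the bits of all of them together.

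Let $M$ be a power of two, let $\ell$ and $w$ be positive integers, and put $\delta=1/(8M)$ and $c_i=3/8+(i-1)\delta$ for $1\leq i\leq M$. For a matrix $y\in\{0,1\}^{M\times\ell}$, define, in binary notation,
\[
x_{ij}=c_i+\delta\cdot(0.y_{i1}\cdots y_{i,j-1}1)_2,\qquad t_i=c_i+\delta\cdot(0.y_{i1}\cdots y_{i\ell}1)_2 .
\]
These numbers lie in $]c_i,c_i+\delta[$. We have $x_{ij}<t_i$ if $y_{ij}=1$, and $x_{ij}>t_i$ if $y_{ij}=0$. Let $u_i$ be the number of ones in row $i$. The sequence $\sigma_y$ has three phases.
\begin{enumerate}
\item For each $i$, there are $\ell w$ items of size $1-c_i$.
\item For each $(i,j)$ in lexicographic order, there are $w$ items of size $x_{ij}$.
\item For each $i$, there are $(\ell-u_i)w$ items of size $c_i$, $u_iw$ items of size $t_i$, and $\ell w$ items of size $1-t_i$.
\end{enumerate}
All sizes lie in $[3/8,5/8]$ and are multiples of $2^{-\zeta}$, where $\zeta=\ell+\log M+4$. Following~\cite{little}, we call the items above $1/2$ {\em2-items\/} and the others {\em3-items}. There are $m=2M\ell w$ of each kind, so $n=2m$.

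For each $i$, exactly $\ell w$ items lie in $[c_i,t_i[$, and each of them covers a bin together with an item $1-c_i$. Likewise, exactly $\ell w$ items lie in $[t_i,c_i+\delta[$, and each covers a bin together with an item $1-t_i$. Since every covered bin needs two items, $|{\sf OPT}(\sigma_y)|=m$.

\begin{lemma}\label{lem:guess}
A deterministic strategy without advice covers at least $m-m/(192M)$ bins on at most $2^{5M\ell/6}$ of the sequences $\sigma_y$.
\end{lemma}
\begin{proof}
Let $\Delta=m/(192M)=\ell w/96$, and suppose that the strategy covers at least $m-\Delta$ bins on $\sigma_y$. A {\em pair\/} is a covered bin that consists of exactly one 2-item and one 3-item. Let $U$ be the number of 3-items that are not in pairs. Equally many 2-items are not in pairs. Give the unpaired 2-items weight $1/2$ and the unpaired 3-items weight $1/3$. A covered bin that is not a pair has two 2-items or at least three items, so its weight is at least~$1$. Thus $m-\Delta\leq(m-U)+5U/6$, and $U\leq6\Delta$.

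A pair {\em straddles\/} $t$ if its 3-item is at least $t$ and its 2-item exceeds $1-t$. Let $t$ be $c_i$ or $t_i$. Then the number of 3-items below $t$ equals the number of 2-items above $1-t$, and every paired 3-item below $t$ uses one of these 2-items. So the number of pairs straddling $t$ is at most the number of unpaired 3-items below $t$. Consequently,
\begin{quote}
$(*)$ at most $U$ of the 3-items of size at least $t$ are unpaired or belong to a pair that straddles $t$.
\end{quote}

Call an item $x_{ij}$ of the second phase {\em attached\/} if it is placed in a bin that contains an item $1-c_i$. All items of size $1-c_i$ belong to the first phase, so this is settled when $x_{ij}$ is placed. The item is a {\em mistake\/} in the following two cases.

\CASE{Case~1} It is attached and $y_{ij}=0$. Then $x_{ij}>t_i$, and the item is unpaired or its pair straddles $t_i$.

\CASE{Case~2} It is not attached and $y_{ij}=1$. Then $c_i<x_{ij}<t_i$. If the item is paired, its partner exceeds $1-t_i$ and differs from $1-c_i$, so it exceeds $1-c_i$. Hence the item is unpaired or its pair straddles $c_i$.

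\smallskip
By $(*)$, there are at most $2U$ mistakes for each $i$, and at most $12M\Delta=M\ell w/8$ in total. Say that the strategy {\em guesses\/} $y_{ij}=1$ if at least half of the $w$ items $x_{ij}$ are attached, and $y_{ij}=0$ otherwise. A wrong guess entails at least $w/2$ mistakes, so at most $M\ell/4$ guesses are wrong.

The input up to and including the items $x_{ij}$ depends only on the bits that precede $y_{ij}$, and so does the guess for $y_{ij}$. We can therefore recover $y$, bit by bit, from the set of positions of the wrong guesses. The number of subsets with at most $M\ell/4$ of the $M\ell$ positions is at most $2^{\eta M\ell}$, where $\eta=0.811\ldots<5/6$ is the binary entropy of $1/4$.
\hfill$\Box$
\end{proof}

\begin{lemma}\label{lem:count}
Suppose that a possibly randomized strategy receives one of at most $2^B$ messages from the oracle and covers at least $m-m/(384M)$ bins in expectation on every $\sigma_y$. Then $B\geq M\ell/6-1$.
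\end{lemma}
\begin{proof}
By Markov's inequality, on each $\sigma_y$ the strategy covers at least $m-m/(192M)$ bins with probability at least $1/2$. So we can fix its random choices such that this happens for at least half of the matrices $y$. Each message now defines a deterministic strategy without advice, and Lemma~\ref{lem:guess} gives $2^{M\ell-1}\leq2^B\cdot2^{5M\ell/6}$.
\hfill$\Box$
\end{proof}

\begin{theorem}\label{thm:bits}
Let $0<\epsilon\leq1/768$, and let $\zeta\geq2\log(1/\epsilon)$ be an integer. Every strategy in the advice-on-tape model, deterministic or randomized, that is $(1-\epsilon)$-competitive on $\zeta$-bit inputs reads $\Omega(\zeta/\epsilon)$ bits on some of them. This holds even if all sizes lie in $[3/8,5/8]$ and the constant $C$ in~{\rm(\ref{eq:cr})} depends on $\epsilon$ and $\zeta$.
\end{theorem}
\begin{proof}
Let $M$ be the largest power of two with $M\leq1/(768\epsilon)$, and let $\ell=\zeta-\log M-4$. Then $\ell\geq\zeta/2+5\geq12$. Choose $w$ so large that $C\leq m/(768M)$. The expected loss on each $\sigma_y$ is at most $\epsilon m+C\leq m/(384M)$. By Lemma~\ref{lem:count}, the strategy reads at least $M\ell/6-1\geq M\ell/12=\Omega(\zeta/\epsilon)$ bits on some $\sigma_y$.
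\hfill$\Box$
\end{proof}

In~\cite{little}, a long encoding of the threshold $x_m$ is associated with items very close to~$1$. Theorem~\ref{thm:bits} shows that for ratios near~$1$, precision has to be paid for even when there are no such items.

\begin{theorem}\label{thm:items}
For every fixed $k\geq1$, no strategy, deterministic or randomized, that uses $k$ exact items and $o(n)$ bits is $\big(1-1/(18432k)\big)$-competitive on inputs with arbitrary sizes.
\end{theorem}
\begin{proof}
Suppose that a strategy with $k$ exact items has this ratio. Let $M$ be the power of two with $12k\leq M<24k$, and let $w=1$, so that $n=4M\ell$. Since $18432k>768M$, the expected loss on each $\sigma_y$ is at most $m/(384M)$ for all large $\ell$.

All sizes are multiples of $2^{-\zeta}$ in $]0,1[$, so there are at most $2^{k\zeta}$ lists of at most $k$ sizes. If the strategy reads at most $b$ bits on these sequences, Lemma~\ref{lem:count} gives $k\zeta+b\geq M\ell/6-1$. With $\zeta=\ell+\log M+4$ and $k\leq M/12$, we obtain
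\[
b\ \geq\ \frac{M\ell}{12}-k(\log M+4)-1\ =\ \frac{n}{48}-k(\log M+4)-1,
\]
which is not $o(n)$.
\hfill$\Box$
\end{proof}

\section{Conclusions}

With $k$ exact items and sublinear further advice, the best competitive ratio for online bin covering is $1-\Theta(1/k)$, and $O(k\log^2k)$ bits already suffice for this rate. For $\epsilon\leq1/768$ and $\zeta\geq\log^2(1/\epsilon)$, the ratio $1-\epsilon$ on $\zeta$-bit inputs takes $\Theta(\zeta/\epsilon)$ bits. In that range, revealing items exactly is an optimal use of the tape up to a constant factor.

For $2\log(1/\epsilon)\leq\zeta<\log^2(1/\epsilon)$, our bounds differ by a factor of up to $O(\log(1/\epsilon))$. We have not optimized the constants, and the results do not determine the best ratio for small $k$, in particular for the single exact item used in~\cite{exact}.

\end{document}
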